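# THE COMPUTATIONAL PRICE OF FAST RATES FOR BOOSTING

Claude

*Autonomous unpublished manuscript*

The discussion [8] of the consistency papers of Jiang, Lugosi and Vayatis, and Zhang returns several times to one difficulty. Under low noise, direct minimization of the classification error can converge faster than $n^{-1/2}$ [14], but it is intractable. Regularized boosting is tractable, but its known rate [5] does not pass $n^{-1/2}$ in high dimension. The discussants raise three questions about this gap.

(a) Can a boosting algorithm reach the fast rates? (Koltchinskii)

(b) Is anything lost by estimating a conditional probability when only a class label is needed? (Freund and Schapire; Zhang)

(c) What accuracy is gained by spending more computation, in particular on a richer base class? (Lugosi and Vayatis; Bartlett, Jordan and McAuliffe)

We answer these questions for the high-dimensional additive logistic model. Regularized boosting with any convex loss loses a power of $n$ at every positive noise exponent. A new boosting algorithm attains the minimax rate whenever that rate is no faster than $n^{-1/2}$. Under the planted clique hypothesis, no polynomial-time method improves on the exponent $1/2$. Beyond this barrier we find, unconditionally, the exact exponent that boosting attains with base classifiers of each given size.

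**1. Three rates of convergence.** Let $(X,Y)$ take values in $\mathcal X\times\{\pm1\}$, let $\Pi$ be the law of $X$, and put $\eta(x)=\mathbf E(Y\mid X=x)$. The Bayes classifier is $g^*=\operatorname{sgn}\eta$, with $\operatorname{sgn}0=-1$. The excess risk of a classifier $g$ is
$$\mathcal E(g)=\int_{\{g\ne g^*\}}|\eta|\,d\Pi .$$

Fix $a\ge0$, $A\ge2$ and $B\ge6$. Let $\mathcal X=\{\pm1\}^d$, so that the functions $\pm x_j$ are the decision stumps. The class $\mathcal P_a$ consists of all distributions for which
$$\eta=\tanh f^*,\qquad f^*(x)=\sum_{j=1}^d\beta_jx_j,\qquad\|\beta\|_1\le B,\tag{1}$$
and for which Tsybakov's noise condition holds:
$$\Pi\{|\eta|<t\}\le(At)^a\qquad\text{for all }t>0.\tag{2}$$
Nothing else is assumed about $\Pi$. The *worst-case risk* of a rule $\hat g$ based on $n$ i.i.d. observations is $\sup_{\mathcal P_a}\mathbf E\,\mathcal E(\hat g)$.

We take $d=n^\kappa$ for a fixed integer $\kappa\ge9$, and $n$ large. Constants $c,C$ depend only on the fixed parameters. We write $u\lessapprox v$ if $u\le C(\log n)^Cv$, and $u\approx v$ if this holds in both directions.

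DEFINITION 1. A *booster of order $r$* is a possibly randomized rule that sees the labels and makes at most $d^{1/3}$ adaptive calls to a weak learner. In each call it supplies weights $w\in\mathbb R^n$ and a class of classifiers, each depending on at most $r$ coordinates. The weak learner returns a maximizer $g$ of $\sum_iw_ig(X_i)$, with ties broken in a fixed order, and reveals the sample values of the coordinates used by $g$. The booster has no other access to the covariates. Its output may be any function of the revealed coordinates.

This covers AdaBoost, LogitBoost and boost-by-majority [9], run with an exact search over trees with at most $r$ splits. Neither the weights nor the way of combining base classifiers is restricted.

For general polynomial-time rules we use a standard assumption; see [4, 12]. Polynomial time refers to both training and prediction.

HYPOTHESIS PC. For each $\gamma\in(0,1/2)$, no randomized polynomial-time test distinguishes, with advantage $1/3$ for all large $N$, the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{1/2-\gamma}\rceil$ random vertices.

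THEOREM 2.

(i) *The smallest worst-case risk of any rule is $\approx n^{-(1+a)/(4+a)}$.*

(ii) *Uniformly in $1\le r\le n$, the smallest worst-case risk of a booster of order $r$ is*
$$\approx\ n^{-(1+a)/(4+a)}+n^{-1/2}\,r^{-(a-2)_+/4}.$$
*It is attained with $O(\sqrt n\log n)$ calls to the weak learner.*

(iii) *A polynomial-time booster of order one, which does not know $a$ or $A$, has worst-case risk*
$$\lessapprox n^{-\min\{(1+a)/(4+a),\,1/2\}}.$$
*Under Hypothesis PC, no polynomial-time rule has worst-case risk $O(n^{-1/2-\delta})$ for any $\delta>0$. This remains true for the distributions in* (1) *with $|\eta|\ge0.9$ almost surely.*

(iv) *Let $\phi:\mathbb R\to\mathbb R$ be convex and differentiable at $0$, with $\phi'(0)<0$. Let $\hat f$ minimize $\sum_i\phi(Y_if(X_i))$ over $f=\sum_j\beta_jx_j$ with $\|\beta\|_1\le\lambda$, where $\lambda$ may depend on the data in any way. Then $\operatorname{sgn}\hat f$ has worst-case risk at least $c\,n^{-(1+a)/(4+2a)}$. The logit loss with $\lambda=B$ attains this rate up to a logarithmic factor.*

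The exponents are as follows.

| Method | Exponent | $a=0$ | $a=2$ | $a=8$ | $a\to\infty$ |
|---|---|---|---|---|---|
| Regularized convex boosting | $\frac{1+a}{4+2a}$ | $1/4$ | $3/8$ | $9/20$ | $1/2$ |
| Best in polynomial time, under PC | $\min\{\frac{1+a}{4+a},\frac12\}$ | $1/4$ | $1/2$ | $1/2$ | $1/2$ |
| Minimax | $\frac{1+a}{4+a}$ | $1/4$ | $1/2$ | $3/4$ | $1$ |

Thus there is a transition at $a=2$. Below it, stumps are as good as any base class. Above it, base classifiers on $r=n^\theta$ coordinates give the exponent $1/2+\theta(a-2)/4$, until the minimax exponent is reached at $\theta=2/(4+a)$.

*Earlier work.* The upper bound in (iv) is the high-dimensional form of the rates of Blanchard, Lugosi and Vayatis [5] and Bartlett, Jordan and McAuliffe [3]. The exponent in (i) is the one suggested by the entropy results of Yang [15] and of Audibert and Tsybakov [1]. Our contributions are (ii), (iii) and the lower bound in (iv).

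The closest computational lower bound is that of Diakonikolas, Diakonikolas, Kane, Wang and Zarifis [7]. For halfspaces with a Euclidean margin and random label flips, they show that efficient statistical query algorithms and low-degree tests need a sample size quadratic in the inverse excess error. Here the model is a correctly specified logistic regression, the hardness in (iii) comes from a reduction, and the bounds match at every noise exponent.

Reading rows of an adjacency matrix as observations follows Berthet and Rigollet [4]. Refitting in a shrinking region around the decision boundary is familiar from active learning [2, 10], and giving up on some examples is the idea of boost-by-majority [9]. The example for (iv) is related to slow-rate examples for the Lasso; see [16].

We use two elementary facts repeatedly.

(F1) The Kullback–Leibler divergence between signs with means $\tanh u$ and $\tanh v$ is at most $(u-v)^2/2$, because $(\log\cosh)''\le1$.

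(F2) Let $0<t\le1$. If $|\eta|\ge t/2$ on a set of mass at most $t^a$ and $|\eta|\ge1/2$ elsewhere, then (2) holds.

**2. A comparison theorem with refitting.** In this section $\mathcal X$ is arbitrary and $\eta$ satisfies (2). Suppose we have a regression procedure and constants $D\ge1$, $\rho\in(0,1]$ with the following property. For every marginal $\Pi'$ and every $m\ge0$, given $m$ observations with marginal $\Pi'$ and regression function $\eta$, it returns $\hat\eta$ with
$$\mathbf E\int(\hat\eta-\eta)^2\,d\Pi'\le\Big(\frac D{m+1}\Big)^{\rho}.\tag{3}$$
The usual comparison inequality,
$$\mathcal E(\operatorname{sgn}\hat\eta)\le h(Ah)^a+h^{-1}\int(\hat\eta-\eta)^2d\Pi\qquad(h>0),\tag{4}$$
gives the classification exponent $\rho(1+a)/(2+a)$. Calling the procedure a logarithmic number of times does better.

ALGORITHM (Refitting). Start with a region $\mathcal X_0$ and a level $h_0\le1$. Put $J=\lceil\log_2n\rceil$ and $h_j=2^{-j}h_0$. Split the sample into $J+1$ blocks of size $m=\lfloor n/(J+1)\rfloor$. For $j=0,\dots,J$:

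1. Compute $\hat\eta_j$ from the observations of block $j$ that lie in $\mathcal X_j$.
2. Put $\mathcal X_{j+1}=\{x\in\mathcal X_j:|\hat\eta_j(x)|<h_j\}$.
3. On $\mathcal X_j\setminus\mathcal X_{j+1}$, set $\hat g=\operatorname{sgn}\hat\eta_j$.

On $\mathcal X_{J+1}$ set $\hat g=1$.

THEOREM 3. *Put $\nu=D/(m+1)$ and $h_*=\nu^{\rho/(2+\rho a)}$. Suppose that $h_*\le h_0\le1$, that $\mathcal X_0$ is independent of the sample, and that $\mathbf E\,\Pi(\mathcal X_0)\le Kh_0^a$ with $K\ge1$. Then*
$$\mathbf E\int_{\mathcal X_0\cap\{\hat g\ne g^*\}}|\eta|\,d\Pi\le CK\log n\,\Big(h_*^{1+a}+\nu^\rho h_0^{a(1-\rho)-1}\Big),$$
*where $C$ depends only on $a,A,\rho$.*

With $\mathcal X_0=\mathcal X$ and $h_0=1$, the algorithm uses neither $a$ nor $A$, and its exponent is
$$\rho\,\min\Big\{\frac{1+a}{2+\rho a},\,1\Big\}.$$
This exceeds the usual exponent whenever $a>0$ and $\rho<1$.

PROOF. Let $\mu_j=\mathbf E\,\Pi(\mathcal X_j)$ and $e_j=\mathbf E\int_{\mathcal X_j}(\hat\eta_j-\eta)^2d\Pi$. Condition on $\mathcal X_j$, of mass $p>0$. The retained observations of block $j$ are drawn from $\Pi(\cdot\mid\mathcal X_j)$. Their number $N$ is binomial, with $\mathbf E(N+1)^{-1}\le((m+1)p)^{-1}$. By (3) and two applications of Jensen's inequality,
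$$e_j\le\mu_j^{1-\rho}\nu^\rho.\tag{5}$$
At a point of $\mathcal X_{j+1}$, either $|\eta|<2h_j$ or $|\hat\eta_j-\eta|\ge|\eta|/2\ge h_j$. Hence
$$\mu_{j+1}\le(2Ah_j)^a+\frac{e_j}{h_j^2},\qquad
\mathbf E\int_{\mathcal X_{j+1}}|\eta|\,d\Pi\le2h_j(2Ah_j)^a+\frac{2e_j}{h_j}.\tag{6}$$

Let $j_*$ be the largest $j$ with $h_j\ge h_*$. Since $D\ge1$, we have $j_*\le J$. Choose $C_1\ge1$ with $2^a((2A)^a+C_1^{1-\rho})\le C_1$. We claim that $\mu_j\le C_1Kh_j^a$ for $j\le j_*$.

The claim holds for $j=0$. If it holds for some $j\le j_*$, then (5) and $\nu^\rho\le h_j^{2+\rho a}$ give
$$e_j\le C_1^{1-\rho}K\nu^\rho h_j^{a(1-\rho)}\le C_1^{1-\rho}Kh_j^{2+a}.\tag{7}$$
The first inequality in (6) then gives the claim for $j+1$.

At a misclassified point of $\mathcal X_j\setminus\mathcal X_{j+1}$ we have $|\hat\eta_j-\eta|\ge\max\{h_j,|\eta|\}$. These points therefore contribute at most $e_j/h_j$. Whatever is done on $\mathcal X_{j_*+1}$, its contribution is bounded by the second inequality in (6). By (7), the total is at most
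$$Ch_*^{1+a}+CK\sum_{j\le j_*}\nu^\rho h_j^{a(1-\rho)-1}.$$
The function $h\mapsto\nu^\rho h^{a(1-\rho)-1}$ is monotone on $[h_*,h_0]$ and equals $h_*^{1+a}$ at $h_*$. The theorem follows. □

Regularized boosting supplies (3) in model (1). Let $\phi(z)=\log(1+e^{-2z})$, so that $|\phi'|\le2$ and $0\le\phi''\le1$. Minimize the empirical $\phi$-risk of $m\ge1$ observations over $\|\beta\|_1\le B$ by $T=\lceil B\sqrt m\rceil$ Frank–Wolfe steps. Each step is one call to the weak learner for stumps. The curvature constant is at most $4B^2$, so the optimization error is at most $8B^2/(T+2)$ ([11], Theorem 1).

By symmetrization and contraction, the expected excess $\phi$-risk is at most
$$4B\sqrt{2\log(2d)/m}+8B/\sqrt m .$$
By Pinsker's inequality, the excess $\phi$-risk of $f$ is at least $\frac12\int(\tanh f-\eta)^2d\Pi'$. Taking $\hat\eta=0$ when $m=0$, we obtain (3) with
$$\rho=1/2,\qquad D=C\log d.\tag{8}$$

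Theorem 3 now gives the upper bound in Theorem 2(iii), and the upper bound in (ii) for $a\le2$. Applying (4) and (8) to the exact minimizer, with $h=n^{-1/(4+2a)}$, gives the upper bound in (iv).

**3. What larger base classifiers buy.** For $a>2$, the bound on the loss of the refitting algorithm is dominated by its first stages. We replace these by a search over votes of $r$ stumps. A single vote is not accurate enough, so we remove a sequence of them at decreasing thresholds.

For $U,V\subset\mathcal X$ and $t\in[0,1]$, put
$$\Psi_U(t)=\int_U(t-\eta)_+\,d\Pi,\qquad
\Delta_{U,t}(V)=\int_{U\cap(V\triangle\{\eta\le t\})}|\eta-t|\,d\Pi .$$

LEMMA 4. *Let $\hat V$ maximize $\sum_{i\le m}(t-Y_i)\mathbf 1\{X_i\in U\cap V\}$ over a finite family $\mathcal V$. Let $0<\tau\le1$, $p=\Pi\{|\eta-t|<\tau\}$ and $\Lambda=\log(2|\mathcal V|)/m$. Then*
$$\mathbf E\,\Delta_{U,t}(\hat V)\le3\min_{V\in\mathcal V}\Delta_{U,t}(V)+C\big(\sqrt{p\Lambda}+\Lambda/\tau\big).$$

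PROOF. Write $\Delta=\Delta_{U,t}$ and
$$\xi_V=(t-Y)\mathbf 1_U(X)\big(\mathbf 1\{\eta(X)\le t\}-\mathbf 1_V(X)\big).$$
Then $|\xi_V|\le2$, $\mathbf E\xi_V=\Delta(V)$ and $\mathbf E\xi_V^2\le4(p+\Delta(V)/\tau)$. Put $\Lambda_u=\Lambda+u/m$. By Bernstein's inequality, with probability at least $1-e^{-u}$ all the sample means satisfy
$$|\bar\xi_V-\Delta(V)|\le\tfrac12\Delta(V)+C\big(\sqrt{p\Lambda_u}+\Lambda_u/\tau\big).$$
Since $\hat V$ minimizes $\bar\xi_V$, the result follows by integrating over $u$. □

PROOF OF THE UPPER BOUNDS IN THEOREM 2(i) AND (ii). Let $a>2$. We may assume $r\le n^{2/(4+a)}$, since the two terms in (ii) agree at that value. Put
$$\delta=2B\sqrt{(\log n)/r},\qquad L=\lceil4\log n\rceil,\qquad\tau=2\delta L,\qquad t_l=2\delta(L-l).$$
If $\tau>1$, then $r\le C\log^3n$ and Section 2 already gives the bound. So let $\tau\le1$.

*Approximation by votes.* Let $\mathcal V$ consist of the sets $\{v_1+\dots+v_r\le s\}$, where $s\in\mathbb R$ and each $v_i\in\{0,\pm x_1,\dots,\pm x_d\}$. Then $\log|\mathcal V|\le Cr\log d$, and $\hat V$ in Lemma 4 is found by one call of order $r$.

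As in [13], draw the $v_i$ independently, equal to $\operatorname{sgn}(\beta_j)x_j$ with probability $|\beta_j|/B$ and to $0$ otherwise. By Hoeffding's inequality, some realization of $f_r=(B/r)\sum_iv_i$ satisfies $|\tanh f_r-\eta|\le\delta$ outside a set of mass $1/n$. Outside that set, $V=\{\tanh f_r\le t-\delta\}$ lies between $\{\eta\le t-2\delta\}$ and $\{\eta\le t\}$. Thus, for $0\le l<L$ and every $U$,
$$\min_{V\in\mathcal V}\Delta_{U,t_l}(V)\le\min\big\{\Psi_U(t_l)-\Psi_U(t_{l+1}),\ C\tau^{1+a}\big\}+2/n.\tag{9}$$

*Removing votes.* Divide half the sample into $2L$ equal blocks. Start from $U_0=\mathcal X$. For $l=0,\dots,L-1$, compute $\hat V_l$ from a new block, with $U=U_l$ and $t=t_l$. Put $U_{l+1}=U_l\setminus\hat V_l$ and $\Delta_l=\Delta_{U_l,t_l}(\hat V_l)$.

In Lemma 4 we have $p\le C\tau^a$ and $\Lambda\lessapprox r/n\le\tau^{2+a}$. Hence, by (9),
$$\mathbf E(\Delta_l\mid U_l)\le3\min\big\{\Psi_{U_l}(t_l)-\Psi_{U_l}(t_{l+1}),\ C\tau^{1+a}\big\}+\zeta,\tag{10}$$
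where $\zeta\lessapprox\sqrt{\tau^ar/n}$. In particular, $\zeta\lessapprox\tau^{1+a}$ and $\zeta\lessapprox n^{-1/2}r^{-(a-2)/4}$.

The quantity $\Psi_{U_{l+1}}(t_{l+1})$ is at most $\Psi_{U_l}(t_{l+1})$. It is also at most $\Psi_{U_{l+1}}(t_l)\le\Delta_l$. Average these two bounds with weights $3/4$ and $1/4$, and use (10):
$$\mathbf E\,\Psi_{U_{l+1}}(t_{l+1})\le\tfrac34\,\mathbf E\,\Psi_{U_l}(t_l)+\zeta/4 .$$
Since $t_L=0$ and $(3/4)^L\le1/n$, the set $U^+=U_L$ satisfies
$$\mathbf E\int_{U^+}(-\eta)_+\,d\Pi\le2/n+\zeta.\tag{11}$$
A point with $\eta\ge2\tau$ that is removed at step $l$ contributes at least $\tau$ to the integrand of $\Delta_l$. Therefore (10) also gives
$$\mathbf E\,\Pi\big(\{\eta\ge2\tau\}\setminus U^+\big)\le\tau^{-1}\sum_l\mathbf E\Delta_l\lessapprox\tau^a.\tag{12}$$

*Combining the two algorithms.* Repeat the construction on the other $L$ blocks with the labels negated, obtaining $U^-$. Predict $+1$ on $U^+$ and $-1$ on $U^-\setminus U^+$. By (11), these predictions contribute $\lessapprox n^{-1/2}r^{-(a-2)/4}$ to the expected excess risk.

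By (2) and (12), the remaining region $\mathcal X_0$ has $\mathbf E\,\Pi(\mathcal X_0)\lessapprox\tau^a$. Run the refitting algorithm there on the unused half of the sample, with (8) and $h_0=\max\{\tau,h_*\}$. Here $h_*\approx n^{-1/(4+a)}$ and $h_0\approx r^{-1/2}$. Theorem 3 bounds the contribution of $\mathcal X_0$ by
$$\lessapprox n^{-(1+a)/(4+a)}+n^{-1/2}h_0^{a/2-1}.$$
This is the bound in (ii), and the number of calls is $O(\sqrt n\log n)$. The upper bound in (i) follows from (ii) with $r=n$. □

**4. A lower bound for every booster.** We begin with the statistical limit. A *character* on a set of $2^l$ points is a Walsh function, after the set is identified with $\mathbb F_2^l$.

PROOF OF THE LOWER BOUND IN THEOREM 2(i). Let $t$ be the largest power of $1/2$ with $t^{4+a}\le1/(4n)$. Take $t^{-2}$ points of mass $t^{2+a}$ each. On them let $x_1=1$ and $x_2=-1$, and let the other coordinates run through all characters, with repetitions. Put the remaining mass at $(1,\dots,1)$.

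For any sign function $\sigma$ on the $t^{-2}$ points, Parseval's identity and the Cauchy–Schwarz inequality express $t\sigma$ as a combination of characters with total weight at most one. Let $f^*$ be this combination plus $x_1+x_2$. It equals $t\sigma$ on these points and is at least $1$ at $(1,\dots,1)$. By (F2), the distribution lies in $\mathcal P_a$.

By (F1), changing one sign of $\sigma$ changes the law of the sample by a divergence of at most $2nt^{4+a}\le1/2$. For uniform $\sigma$, each point is therefore misclassified with probability at least $1/4$. The average excess risk is at least $t^{1+a}/8$. □

For (ii) we hide a small set of exceptional points behind many weakly informative coordinates. The support is finite, and each point of the hard region is sampled about $r$ times. This repetition limits what can be learned from the covariates without revealing the Bayes label of any one point.

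PROOF OF THE LOWER BOUND IN THEOREM 2(ii). Put $h=1/(4\sqrt r)$. If $a\le2$ or $nh^{4+a}<1$, the claim follows from (i). Otherwise put
$$M=\lceil nh^{2+a}\rceil,\qquad k=n^2,\qquad\varepsilon=\frac{10^{-6}}{h\sqrt M}.$$
Then $\varepsilon\le10^{-6}$, and $\varepsilon M\to\infty$ uniformly in $r$.

*A random distribution.* Choose a uniform $k$-subset $S$ of $\{3,\dots,d\}$ and independent Bernoulli$(\varepsilon)$ variables $\omega_1,\dots,\omega_M$. Draw points $x^1,\dots,x^M$ with $x^z_1=1$ and $x^z_2=-1$. Given $S$ and $\omega$, their other coordinates are independent signs, with mean $h\omega_z$ for $j\in S$ and mean zero otherwise. Give each point mass $h^a/M$, and put the remaining mass at $(1,\dots,1)$. Let
$$u(x)=\frac1k\sum_{j\in S}x_j,\qquad f^*(x)=\tfrac32(x_1+x_2)+hx_1-2u(x).$$

The coefficients have total weight at most $6$. With probability $1-o(1)$, Hoeffding's inequality gives $|u(x^z)-h\omega_z|\le h/8$ for all $z$. On this event $|\eta(x^z)|\ge h/2$ and $g^*(x^z)=1-2\omega_z$, and the distribution lies in $\mathcal P_a$ by (F2).

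Replace the mean of the labels at $x^z$ by $\tanh(h(1-2\omega_z))$. By (F1), the joint law of all variables changes by a divergence of at most $2n/k=o(1)$. We may therefore compute probabilities under this modified law.

*The labels say little.* Let $\mathcal D$ record the labels and the indices of the sampled points. It is independent of $S$. Given $\mathcal D$, the $\omega_z$ are independent with means $p_z\le2\varepsilon\ell_z$, where $\ell_z$ is the likelihood ratio of the labels at $x^z$ for $\omega_z=1$ against $\omega_z=0$.

Under $\omega_z=1$, the likelihood ratio of one label has mean $1+4\sinh^2h\le1+5h^2$. The number of labels at $x^z$ is binomial with mean at most $h^{-2}$. Hence
$$\mathbf Ep_z^2=\mathbf E\,\omega_zp_z\le2\varepsilon^2\,\mathbf E(\ell_z\mid\omega_z=1)\le2e^5\varepsilon^2\le300\varepsilon^2.\tag{13}$$
In particular, the event $G=\{h^2\sum_zp_z^2\le1\}$ has probability at least $0.99$.

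*The weak learner misses $S$.* For $T\subset S$, define the *$T$-run* by restricting the weak learner to classifiers whose coordinates lie in $I_T=S^c\cup T$. It uses the same internal randomness as the actual run. If no classifier is available, it stops and outputs a constant. Let $E_T$ be the event that the $T$-run reveals every coordinate of $T$.

Suppose the actual run reveals a coordinate of $S$. Let $T$ be the part of $S$ revealed in the first such call. The $T$-run agrees with the actual run up to and including that call. So $E_T$ occurs for some $T$ with $1\le|T|\le r$.

Fix $s\le r$ and let $T$ be a uniform $s$-subset of $S$. Let $\mathbf P_0$ be the law under which the entries $x^z_j$, $j\in T$, are replaced by independent fair signs. Given $I_T$, the $T$-run is then independent of $T$, which is a uniform $s$-subset of $I_T\setminus\{1,2\}$. At most $rd^{1/3}\le\sqrt d$ coordinates are revealed, so
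$$\mathbf P_0(E_T)\le\Big(\frac{\sqrt d}{d-k-2}\Big)^s\le\Big(\frac2{\sqrt d}\Big)^s.$$

Given $\mathcal D,S,T$, the true law of the coordinates in $I_T$ has density
$$\prod_{z=1}^M\Big(1-p_z+p_z\prod_{j\in T}(1+hx_j^z)\Big)$$
with respect to their law under $\mathbf P_0$. Since $sh^2\le1/16$, on $G$ the second moment of this density is
$$\prod_z\Big(1+p_z^2\big((1+h^2)^s-1\big)\Big)\le\exp\Big(2sh^2\sum_zp_z^2\Big)\le e^{2s}.$$
By the Cauchy–Schwarz inequality and a union bound, the probability that $G$ holds and a coordinate of $S$ is revealed is at most
$$\sum_{s=1}^r\binom ks e^s\Big(\frac2{\sqrt d}\Big)^{s/2}\le\sum_{s\ge1}\big(4n^2d^{-1/4}\big)^s=o(1).$$

*The exceptional points are missed.* If no coordinate of $S$ is revealed, the output equals that of the $\varnothing$-run. Let $H$ be the set of indices $z$ for which the $\varnothing$-run predicts $-1$ at $x^z$. Given $\mathcal D$, the set $H$ is independent of $\omega$. By (13),
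$$\mathbf E\Big[\mathbf 1\{|H|\le3\varepsilon M\}\sum_{z\in H}\omega_z\Big]\le\Big(3\varepsilon M\sum_z\mathbf Ep_z^2\Big)^{1/2}\le30\varepsilon^{3/2}M.\tag{14}$$

With probability $1-o(1)$ we have $\varepsilon M/2\le\sum_z\omega_z\le2\varepsilon M$. In that case, making at most $\varepsilon M/4$ errors requires both $|H|\le3\varepsilon M$ and $\sum_{z\in H}\omega_z\ge\varepsilon M/4$. By (14), this has probability at most $120\sqrt\varepsilon\le0.12$.

So, with probability at least $0.8$, the distribution is in $\mathcal P_a$ and the booster has excess risk at least
$$\frac{\varepsilon M}4\cdot\frac{h^a}M\cdot\frac h2\ \ge\ c\,n^{-1/2}h^{a/2-1}.$$
This is of order $n^{-1/2}r^{-(a-2)/4}$. □

**5. The barrier in polynomial time.** We now drop the weak learner and allow arbitrary access to the data.

PROOF OF THE LOWER BOUND IN THEOREM 2(iii). Suppose a polynomial-time rule has expected excess risk $O(n^{-1/2-2\gamma})$, uniformly over the distributions in (1) with $|\eta|\ge0.9$. We may take $0<\gamma<1/6$. We construct a test that contradicts Hypothesis PC.

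*Rows of the graph.* Given a graph on $N$ vertices, put $n=\lfloor N/300\rfloor$ and $q=\lceil N^{1/2-\gamma}\rceil/N$. Take three disjoint sets of $n$ vertices, called columns, training rows and validation rows. Each row gives a vector in $\{\pm1\}^n$ recording its adjacency to the columns. Without a planted clique, these vectors are independent with the uniform law $\mu_0$.

For an urn of $N$ balls of two colors, $m$ draws with and without replacement differ by at most $4m/N$ in total variation [6]. In the planted case we may thus, at a cost of $0.04$, treat the $3n$ vertices as belonging to the clique independently with probability $q$.

Let $S$ be the set of clique columns. With probability $1-o(1)$, its size $k$ is at least $qn/2$; we condition on such an $S$. The rows are then i.i.d. with law $(1-q)\mu_0+q\mu_1$, where $\mu_1$ is uniform subject to $z_j=1$ for all $j\in S$.

*Producing labels.* Let $\pi_0$ and $\pi_1$ be the laws of signs with means $\tanh2$ and $-\tanh2$, and put $\varepsilon=q\,\pi_0(-1)$. Define a law $P^\circ$ by drawing $\omega$ from Bernoulli$(\varepsilon)$, and then $Z\sim\mu_\omega$ and $Y\sim\pi_\omega$ independently. The probabilities $\varepsilon_y=P^\circ(\omega=1\mid Y=y)$ are at most $q$ and do not depend on $S$.

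For each $i\le n$, draw $Y_i$ from its marginal law. With probability $\varepsilon_{Y_i}/q$, let $Z_i$ be the $i$th training row; otherwise draw $Z_i$ from $\mu_0$. In the planted case this gives an i.i.d. sample from $P^\circ$, without knowledge of $S$.

*The sample is close to the model.* Map $z$ to the vector $x(z)\in\{\pm1\}^d$ that lists all $n^3$ products $z_iz_jz_l$ and is padded with ones. With $u(z)=k^{-1}\sum_{j\in S}z_j$, the function
$$f^*=2-4u(z)^3$$
is linear in $x(z)$, with coefficients of total weight $6$.

Define $P$ from $P^\circ$ by two changes. First give $Y$ the conditional mean $\tanh f^*$. Then, when $\omega=0$, condition $Z$ on $|u|\le1/2$. Under $P$, either $f^*\ge3/2$ or $f^*=-2$, so (1) holds with $|\eta|\ge0.9$.

By (F1), the first change costs a divergence of at most $8\int u^6d\mu_0\le120/k^3$ per observation. The second costs at most $2e^{-k/8}$ per observation in total variation. Since $\gamma<1/6$, we have $n/k^3\to0$. Samples of size $n$ from $P$ and $P^\circ$ are therefore $o(1)$ apart in total variation.

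*The test.* Train the rule on the pairs $(x(Z_i),Y_i)$, and regard its output $\hat g$ as a function of $z$. Let $N_1$ count the validation rows with $\hat g=-1$. Let $N_0$ be the same count for $n$ fresh vectors from $\mu_0$. Declare that a clique is present if $N_1>N_0$.

Without a clique, $N_0$ and $N_1$ are exchangeable, so the test declares a clique with probability at most $1/2$.

With a clique, put $\alpha_0=\mu_0\{\hat g=-1\}$ and $\alpha_1=\mu_1\{\hat g=1\}$. The excess risk under $P$ is at least
$$0.9\big[(1-\varepsilon)(\alpha_0-2e^{-k/8})+\varepsilon\alpha_1\big].$$
Since $n^{-1/2-2\gamma}=o(\varepsilon)$, both $\alpha_0/q$ and $\alpha_1$ tend to zero in probability. As $qn\to\infty$, it follows that $N_0<qn/2<N_1$ with probability $1-o(1)$.

The advantage of the test is thus at least $0.96-0.5-o(1)>1/3$, which contradicts Hypothesis PC. □

**6. Convex risk minimization is slower.** A single constraint on $\|\beta\|_1$ must serve the whole space. In the example below, any constraint loose enough to resolve the low-margin region also fits the noise elsewhere.

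PROOF OF THE LOWER BOUND IN THEOREM 2(iv). For $a=0$ the claim follows from the proof of (i). Let $a>0$, and let $t$ be the largest power of $1/2$ with $t^{2+a}\le1/(50\sqrt n)$.

*The distribution.* The support consists of three blocks, and $\Pi$ is uniform on each. Block $0$ has $t^{-2}$ points and mass $t^a$. Blocks $1$ and $2$ share the remaining mass equally. Each has $M$ points, where $M\in[n,2n)$ is a power of two.

A function is *of type $b$* if it is plus or minus a nonconstant character on block $b$ and a constant sign on each other block. The coordinates are all functions of types $0,1,2$, together with all functions that are a constant sign on every block. They are repeated as needed to reach dimension $d$.

On blocks $1$ and $2$, let $f^*$ be a nonconstant character. On block $0$, identified with $\mathbb F_2^l\times\mathbb F_2^l$, let $f^*=t\sigma$ with $\sigma(u,v)=(-1)^{u\cdot v}$. All Fourier coefficients of $\sigma$ equal $\pm t$, and $\sigma$ takes each sign on at least a quarter of the block. A character of one block, extended by zero, is an average of coordinates. Hence $f^*$ has total weight at most $3$, and the distribution is in $\mathcal P_a$ by (F2).

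Write $\langle w,g\rangle_b$ for the sum of $w_ig(X_i)$ over observations in block $b$. Call a point *deceptive* if it is sampled exactly once, with label $-g^*$. With probability $1-o(1)$, the following two properties hold.

1. Every character $\chi$ of block $0$ satisfies $|\langle Y,\chi\rangle_0|\le\sqrt n/40$. This follows from Bernstein's inequality, since the mean is at most $nt^{2+a}$ in absolute value and the variance is at most $nt^a$.
2. Blocks $1$ and $2$ each contain at least $n/100$ deceptive points. The expected number is at least $n(1-\tanh1)/16>n/70$, and the bounded differences inequality applies.

Fix such a sample. The rest of the proof is deterministic and applies to all $\phi$ and $\lambda$ at once.

*Optimality conditions.* Rescale $\phi$ so that $\phi'(0)=-1$. There are $w_i\in-Y_i\,\partial\phi(Y_i\hat f(X_i))$ such that $\hat f$ maximizes $\sum_iw_if(X_i)$ over the constraint set. Write $\hat f$ as a positive combination of signed coordinates, with weights $|\hat\beta_j|$. Every function $g$ used in this combination then maximizes $\sum_iw_ig(X_i)$ among the signed coordinates.

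Let $\theta_b$ be the total weight of type $b$. Put $s_b=|\langle w,1\rangle_b|$, and let $m_b$ be the maximum of $|\langle w,\chi\rangle_b|$ over nonconstant characters. The signs on different blocks can be chosen freely. So a function $g$ that is used has $\langle w,g\rangle_b=m_b$ if it is of type $b$, and $\langle w,g\rangle_b=s_b$ otherwise. Moreover, $\theta_b>0$ only if $b$ maximizes $m_b-s_b$.

*Block $0$.* If $\operatorname{sgn}\hat f$ is constant on block $0$, the excess risk is at least $t^{1+a}/8$, as required. Suppose it is not. Then $\theta_0>0$, and the constant contributed on block $0$ by the other functions has absolute value at most $\theta_0$. Convexity gives $w_i\hat f(X_i)\le Y_i\hat f(X_i)$. By property 1,
$$\theta_0m_0\le\langle w,\hat f\rangle_0\le\langle Y,\hat f\rangle_0\le2\theta_0\sqrt n/40 .$$
Hence $m_0\le\sqrt n/20$.

*The other blocks.* Choose $b\in\{1,2\}$ with $\theta_b\le\theta_{3-b}$. If $s_b>0$, all used functions not of type $b$ have the same sign on block $b$. Their total weight exceeds $\theta_b$. So $\operatorname{sgn}\hat f$ is constant there, and half of block $b$ is misclassified.

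If $s_b=0$, then $m_b\le m_0-s_0\le\sqrt n/20$. Put $W(x)=\sum_{i:X_i=x}w_i$. Parseval's identity gives
$$\sum_{x\in\text{block }b}W(x)^2\le m_b^2\le n/400 .$$
At a deceptive point where $\operatorname{sgn}\hat f=g^*$, the observed margin is nonpositive, so $|W(x)|\ge1$. By property 2, at least $n/200$ deceptive points are therefore misclassified, each of mass at least $1/(8n)$.

In both cases the excess risk is bounded below by a constant. □

**7. Final remarks.** The lower bound in Theorem 2(iii) is conditional on Hypothesis PC. The bound in (ii) is unconditional, but it concerns rules that reach the covariates through a weak learner. We have not shown that its curve also governs general algorithms running in time $\exp(n^\theta)$, and we have not determined the logarithmic factors.

The lower bounds use high dimension and unrestricted dependence among the covariates. Theorem 3 needs neither. It improves the usual classification exponent for any procedure satisfying (3) with $\rho<1$, whenever $a>0$. Whether a computational barrier persists for a fixed base class of finite VC dimension is left open.
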